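# Composite Logconcave Sampling Requires $\tilde\Omega(\kappa^{1/3}d^{1/6})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from densities proportional to $\exp(-f-g)$ on $\mathbb R^d$, where $f$ has condition number $\kappa$ and the convex function $g$ has a restricted Gaussian oracle. For $2\le\kappa\le d$, we prove that reaching total variation distance $1/2$ takes $\tilde\Omega(\kappa^{1/3}d^{1/6})$ adaptive rounds, even with polynomially many queries per round. The bound holds when $f$ is known and $g$ also has oracles for values, subgradients and normalization constants. For $\kappa\le d^{1/4}$, it holds with an exact proximal oracle as well. In contrast, at constant $\kappa$, composite optimization and non-composite sampling each take $O(\log d)$ rounds. We prove a matching information-theoretic upper bound when $g$ comes from a known family of size $\exp(\mathrm{poly}(d))$.

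## 1 Introduction

We ask how few iterations can suffice to sample from
$$\frac{d\pi}{dx}(x)\propto\exp(-f(x)-g(x)),$$
where $f$ is $1$-strongly convex and $\kappa$-smooth, and $g:\mathbb R^d\to\mathbb R$ is convex. Shen, Tian and Lee [STL20] solved this problem in $\tilde O(\kappa^2d)$ iterations. Their method accesses $g$ through samples from the *restricted Gaussians*
$$\nu^g_{\lambda,v}(dx)=\frac1{Z^g_{\lambda,v}}\exp\Big(-g(x)-\frac{\|x-v\|^2}{2\lambda}\Big)dx .$$

They were motivated by optimization, where a proximal oracle makes minimizing $f+g$ as fast as minimizing $f$ [BT09]. When $g=0$ and $\kappa$ is constant, sampling takes only $O(\log d)$ rounds of parallel queries [ZS25]. One might expect a sufficiently strong oracle for $g$ to preserve this rate. We show that the following four oracles together do not.

**Definition 1 (Query model).** An algorithm knows $f$ and a family $\mathcal G$ containing $g$. It may use randomness and unlimited computation. It makes at most $N$ queries, grouped into *rounds*, and chooses all queries of a round before seeing their answers. For any $\lambda>0$ and $v\in\mathbb R^d$, the possible queries are:

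- **Q1 (restricted Gaussian).** A fresh sample from $\nu^g_{\lambda,v}$.
- **Q2 (first order).** The value $g(v)$ and the subdifferential $\partial g(v)$.
- **Q3 (normalization).** The number $\log Z^g_{\lambda,v}$, up to an adversarial error of at most $1/N$.
- **Q4 (proximal).** The exact mode of $\nu^g_{\lambda,v}$.

### 1.1 Our contribution

**Theorem 1.** *There is a universal $c>0$ with the following property. For $2\le\kappa\le d\le N$, there are a function $f$ with $\mathbf I\preceq\nabla^2f\preceq\kappa\mathbf I$ and a finite family $\mathcal G$ of convex functions, all minimized at the origin, such that the following holds. Any algorithm using Q1–Q3 that samples within total variation distance $1/2$ of $\pi$ for every $g\in\mathcal G$ needs at least*
$$m=\left\lfloor\frac{c\,\kappa^{1/3}d^{1/6}}{\log d\,\sqrt{\log N}}\right\rfloor$$
*rounds. If $\kappa\le d^{1/4}$, this remains true when Q4 is also allowed.*

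Thus the iteration count of [STL20] cannot be brought below $\tilde\Omega(d^{1/6})$, even at $\kappa=2$ and with polynomially many calls to all four oracles per iteration.

Our second result shows that both exponents are sharp for a large class of families.

**Theorem 2.** *Let $2\le\kappa\le d$, and let $f$ be $1$-strongly convex, $\kappa$-smooth and minimized at the origin. Let $q$ be a positive semidefinite quadratic form and let $G\ge1$. Let $\mathcal G$ be any finite family of convex functions $g$ for which $g-q$ is $G$-Lipschitz. For $\epsilon\in(0,\frac12]$, an algorithm using Q1 and Q2 samples within total variation distance $\epsilon$ of $\pi$ in*
$$O\big(\kappa^{1/3}d^{1/6}\log^2(dG/\epsilon)\big)$$
*rounds, with $\mathrm{poly}(d,G,1/\epsilon,\log|\mathcal G|)$ queries.*

The family in Theorem 1 satisfies these hypotheses with $G$ and $\log|\mathcal G|$ polynomial in $d$. The worst-case round complexity over such families is therefore $\tilde\Theta(\kappa^{1/3}d^{1/6})$.

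Theorem 2 bounds queries and does not give an efficient implementation. We leave open the round complexity of unrestricted families, the power of Q4 when $\kappa>d^{1/4}$, and the optimal total number of queries.

### 1.2 Technical overview

We suppress logarithmic factors in this overview.

**A chain of hidden sets.** We hide small sets of coordinates $A_1,\dots,A_m$. The function $g$ contains a maximum of $m$ *links*. Links after the $j$th are visible only where all coordinates in $A_j$ are large. An $\ell_1$ wall stops the algorithm from making every coordinate large, so local queries discover one set per round.

The underlying coordinates have exponential tails. Lifting all the sets to height $m$ therefore costs only $H\approx m^2$ in log-probability, and links of height $H$ force this to happen. A restricted Gaussian query with $\lambda\lesssim1/H$ is local.

**A gate against large steps.** One query with large $\lambda$ could traverse the whole chain. To prevent this, we add to the maximum a *gate*, equal to $2H$ plus a sum of cosines of wavelength $H^{-1/2}$. A Gaussian wider than this wavelength averages out the cosines, wherever it is centered. The gate then stays above every link.

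The function $f$ contains the same cosines, with the amplitude $\delta\approx\kappa/H$ that smoothness permits. Under $\pi$ they lower the gate by about $\delta^2d$. This exposes the chain if $\delta^2d\gtrsim H$, which allows $H\approx(\kappa^2d)^{1/3}$.

**Slack against proximal queries.** A proximal query can be aimed at a trough of the gate. We therefore give each link hidden slack coordinates, which lower that link and all later ones equally. Under $\pi$ the slack is small. At a proximal point which avoids a second wall, some slack coordinate is almost free to move. It absorbs the force that would otherwise advance the chain.

**A matching algorithm.** We write sampling as convex minimization over transport maps. Queries with step $h$ implement an accelerated method, which determines the log-partition function up to $\kappa^2h^2d$ in $h^{-1/2}$ rounds. An annealing procedure then removes an uncertainty $E$ in $\sqrt E$ rounds. The two costs balance at $h=(\kappa^2d)^{-1/3}$.

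### 1.3 Related work

The iteration bound of [STL20] was improved to $\tilde O(\kappa d)$ in [LST21] and to $\tilde O(\kappa\sqrt d)$ by Liu and Chewi [LC26]. The earlier method of [MFWB22] also uses normalization constants.

At constant $\kappa$ and constant error, the strongest published lower bounds we know for this problem come from the case $g=0$ with $f$ unknown. They are $\Omega(\log d)$ rounds [Dog26] and $\exp(\Omega(\log^{1/3}d))$ queries [ZS26]. That case cannot give polynomial bounds, in view of the parallel samplers of [ACV24, ZS25] and the $d^{o(1)}$-query sampler of [Ope26].

Closest to Theorem 1 is the work of Zhou, Wang and Sugiyama [ZWS25]. They prove an $\tilde\Omega(d)$ round bound which covers composite potentials, but it requires exponentially small error and allows only local queries. Kou and Wang [KW26] prove polynomial round bounds for diffusion sampling with inexact scores.

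Several of our ingredients have precedents. Maxima of offset links go back to Nemirovski [Nem94], hidden coordinate sets appear in [BS20, ZWS25], and shielding walls appear in [BJL+19]. Cosine perturbations of a Gaussian were used against the Metropolis-adjusted Langevin algorithm in [CLA+21]. Our upper bound uses Occam's razor [BEHW87], acceleration with approximate gradients [Asp08, Tse08], and the square-root schedule argument of [ŠVV09].

### 1.4 Roadmap

Section 3 gives the construction and derives Theorem 1 from three propositions. Section 4 derives Theorem 2 from two more. The propositions are proved in Appendices A and B.

## 2 Preliminaries

**General notation.** The norm $\|\cdot\|$ is Euclidean. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and apply these coordinatewise to vectors.

**Functions.** We use that two locally Lipschitz functions have equal gradients almost everywhere on the set where they are equal. The convex conjugate of $\phi$ is $\phi^*$.

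**Distributions.** We write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. A distribution $\rho$ has mean $\bar\rho$ and centered translate $\rho^\circ$, so that
$$W_2^2(\rho,\sigma)=\|\bar\rho-\bar\sigma\|^2+W_2^2(\rho^\circ,\sigma^\circ).$$
For convex $\tilde g$, we let $Z^{\tilde g}=\int e^{-f-\tilde g}$ and $\pi^{\tilde g}=e^{-f-\tilde g}/Z^{\tilde g}$.

## 3 Lower bound

### 3.1 The hard instance

Let $m$ be as in Theorem 1. We may assume $m\ge1$, which for small $c$ forces $d$ to be large. We also assume $d=3n$. Otherwise, append one or two coordinates on which $f$ is $t^2/2$ and on which $g$ does not depend. Set
$$k=\lceil40\log N\rceil,\qquad \beta=1000mk,\qquad H=32m\beta,$$
$$\lambda_0=\frac1{m\beta},\qquad \alpha=\sqrt{\frac H{32n}},\qquad \delta=1000\alpha .$$
We use rescaled coordinates $u,w,z\in\mathbb R^n$, defined by
$$x=(r_1u,\ r_2w,\ r_3z),\qquad r_1^2=\frac1m,\quad r_2^2=\frac{\lambda_0}n,\quad r_3^2=\frac{\lambda_0}{4\log n}.$$
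We have $H=O(c^2\kappa^{2/3}d^{1/3}/\log^2d)$ and $\delta/r_3^2=O(H^{3/2}\log n/\sqrt n)$. Hence, for small enough $c$,
$$H\le n,\qquad \delta\le\frac1{8\log n},\qquad \frac{2\delta}{r_3^2}\le\kappa-1,\qquad\text{and } H^2\le n\text{ if }\kappa\le d^{1/4}.\tag{1}$$
In particular $mk\le n/8$.

With $V(t)=|t|+\beta t^-$, the known parts of the potential are
$$f(x)=\frac12\|x\|^2+\delta\sum_i\Big(\frac{z_i^2}2+\cos z_i\Big),$$
$$q(x)=\frac{\|u\|^2}{2m}+\frac\alpha2\|z\|^2,\qquad g_\circ(x)=q(x)+\sum_i\big(V(u_i)+V(w_i)\big).$$
The gate and the two walls are
$$\Gamma=2H+\alpha\sum_i\cos z_i,$$
$$\Lambda_1=\frac Hn\big(\|u^+\|_1-2n\big),\qquad \Lambda_2=\frac{4H}n\Big(\sum_i(1-w_i^+)^+-\frac n2\Big).$$

Choose disjoint $k$-subsets $A_1,\dots,A_m$ of $[n]$ uniformly at random, and let $A_{\le j}=A_1\cup\dots\cup A_j$. The links are
$$\ell_j=\beta\Big(16(2m+1-j)-\min_{i\in A_j}u_i^+\Big)-\frac12\sum_{i\in A_{\le j}}w_i^+ .$$
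Every link is at most $H$ everywhere. Finally, let
$$M_j=\max\{0,\Gamma,\Lambda_1,\Lambda_2,\ell_1,\dots,\ell_j\},\qquad g_j=g_\circ+M_j,\qquad g=g_m .$$
The family $\mathcal G$ consists of all such $g$. Each $g-q$ is $\mathrm{poly}(d)$-Lipschitz, and $\log|\mathcal G|\le d\log d$.

The truncation $g_j$ depends only on $A_1,\dots,A_j$. To describe where it differs from $g$, define the closed sets
$$B_j=\Big\{u:\min_{i\in A_j}u_i\ge16,\ \|u^+\|_1\le3n\Big\},\qquad \Omega_j=\{x:u\in B_j,\ \Lambda_2\le H,\ \Gamma\le H\}.$$

**Proposition 1.** *We have $\mathbf I\preceq\nabla^2f\preceq\kappa\mathbf I$. Each $g_j$ is convex, and $f$ and $g$ are minimized at the origin. Moreover $g_j\le g$, with equality outside $\Omega_j$.*

### 3.2 The target reaches the end of the chain

**Proposition 2.** *For every choice of the sets, $\pi(u\in B_m)\ge0.9$.*

### 3.3 A query reveals at most one new set

**Proposition 3.** *Fix $j\in[m]$, the sets $A_1,\dots,A_{j-1}$, and any $\lambda$ and $v$. Over the choice of $A_j$:*

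1. *Any fixed $u$ lies in $B_j$ with probability at most $N^{-4}$.*
2. *$\mathbb E\,\nu^{g_j}_{\lambda,v}(\Omega_j)\le N^{-4}$.*
3. *If $\kappa\le d^{1/4}$, the mode of $\nu^{g_j}_{\lambda,v}$ lies in $\Omega_j$ with probability at most $N^{-4}$.*

### 3.4 Putting it all together: Proof of Theorem 1

Consider an algorithm with at most $m-1$ rounds. In a *simulated run*, answer the queries of round $j$ exactly, using $g_j$ in place of $g$, and enforce the same limits on rounds and queries. The queries of round $j$ then depend on the hidden sets only through $A_1,\dots,A_{j-1}$, so Proposition 3 applies to them. The output depends on the sets only through $A_1,\dots,A_{m-1}$, so it has $u\in B_m$ with probability at most $N^{-4}$.

We couple this run with a real run. Take a query $(\lambda,v)$ in round $j$, and let $\eta=\nu^{g_j}_{\lambda,v}(\Omega_j)$. By Proposition 1,
$$1-\eta\le Z^g_{\lambda,v}/Z^{g_j}_{\lambda,v}\le1 .$$

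- For Q1, the density of $\nu^g_{\lambda,v}$ is at least that of $\nu^{g_j}_{\lambda,v}$ outside $\Omega_j$. The answers can be coupled to agree with probability at least $1-\eta$.
- For Q2, if $v\notin\Omega_j$, then $g=g_j$ near $v$ and the answers agree.
- For Q3, the simulated answer is admissible if $\eta\le1/(2N)$, and then the adversary returns it.
- For Q4, if the simulated answer is outside $\Omega_j$, it is also the mode for $g$, because $g\ge g_j$ with equality at that point.

By Proposition 3 and Markov's inequality, each query causes a first disagreement with probability at most $2N^{-3}$. The real output therefore has $u\in B_m$ with probability at most $2N^{-2}+N^{-4}\le0.1$, on average over the sets. This bound then holds for some fixed choice of the sets. By Proposition 2, the total variation error on that instance is at least $0.8$. ∎

## 4 Algorithm

We now work in the setting of Theorem 2, with
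$$h=\tfrac12(\kappa^2d)^{-1/3},\qquad \omega=\kappa h\sqrt d=\tfrac12\kappa^{1/3}d^{1/6},\qquad R=G+2\sqrt d .$$
Note that $\kappa h\le\frac12$ and $h^{-1/2}=O(\omega)$.

### 4.1 Probes

The algorithm first calls Q2 at the origin. Let $\mathcal L$ be the class of convex $\tilde g$ such that $\tilde g(0)=g(0)$ and $\tilde g-q$ is $G$-Lipschitz. A *survivor* is a member of $\mathcal G$ that agrees with all Q2 answers so far.

To *probe* a density $\rho$ is to call Q2 at $N_0$ independent samples from $\rho$. We call $\tilde g\in\mathcal L$ *$\eta$-consistent* if $\rho(\tilde g\ne g)\le\eta$ for every $\rho$ probed so far.

A function with $\rho(\tilde g\neq g)>\eta_0$ survives a probe of $\rho$ with probability at most $e^{-N_0\eta_0}$. For a run with $J$ probes, take $N_0=\lceil\eta_0^{-1}\log(2J|\mathcal G|/\epsilon)\rceil$. With probability at least $1-\epsilon/2$, every survivor is then $\eta_0$-consistent at all times. We assume this event from now on.

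### 4.2 Estimating the partition function

**Proposition 4.** *There is $\eta_1=1/\mathrm{poly}(d,G)$ such that the following holds if $\eta_0\le\eta_1$. After $O(\omega\log^2(dG))$ rounds and probes, the values $\log Z^{\tilde g}$ of all $\eta_1$-consistent functions lie in an interval of length $O(\omega^2)$.*

### 4.3 Annealing

**Proposition 5.** *There is $\eta_2=1/\mathrm{poly}(d,G,1/\epsilon)$ such that the following holds if $\eta_0\le\eta_2$. Suppose the values $\log Z^{\tilde g}$ of all $\eta_0$-consistent functions lie in an interval of known length $E\ge1$. After $O(\sqrt E\log(dG/\epsilon))$ more rounds, each with $\mathrm{poly}(d,G,1/\epsilon)$ probes, every survivor $\tilde g$ has $\|\pi^{\tilde g}-\pi\|_{\mathrm{TV}}\le\epsilon/2$.*

### 4.4 Putting it all together: Proof of Theorem 2

Take $\eta_0=\min(\eta_1,\eta_2)$. Apply Proposition 4, then Proposition 5 with $E=O(\omega^2)$. Output a sample from $\pi^{\tilde g}$ for any survivor $\tilde g$, which needs no further queries. The total error is at most $\epsilon$, and the round and query bounds follow. ∎

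## A Deferred proofs from Section 3

### A.1 Technical facts

**Fact 1** ([BGL14, DM19]). *Let $\nu$ be a $\mu$-strongly logconcave distribution on $\mathbb R^d$ with mode $x^*$.*

1. *Its covariance is at most $\mu^{-1}\mathbf I$, and $\mathbb E_\nu\|x-x^*\|^2\le d/\mu$.*
2. *For $1$-Lipschitz $\phi$, $\nu(|\phi-\mathbb E_\nu\phi|>t)\le2e^{-\mu t^2/2}$.*
3. *For any $\rho$, $\frac\mu2W_2^2(\rho,\nu)\le\mathrm{KL}(\rho\|\nu)$. If $\log\frac{d\rho}{d\nu}$ is locally Lipschitz, then $\mathrm{KL}(\rho\|\nu)\le\frac1{2\mu}\mathbb E_\rho\|\nabla\log\frac{d\rho}{d\nu}\|^2$.*

We record two estimates for the gate. A Gaussian $t$ with any mean and variance $\sigma^2\ge2\log n$ has
$$|\mathbb E\cos t|\le e^{-\sigma^2/2}\le1/n.\tag{2}$$
If the $z_i$ are independent, Hoeffding's inequality gives, for either sign,
$$\Pr\big[\pm(\Gamma-\mathbb E\Gamma)\ge H/2\big]\le e^{-H^2/(8\alpha^2n)}=e^{-4H}.\tag{3}$$

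### A.2 Proof of Proposition 1

The Hessian of $f$ is diagonal with entries in $[1,1+2\delta/r_3^2]$, so (1) gives the first claim.

For convexity, it suffices that $g_\circ$ plus each term of $M_j$ is convex. For $\Gamma$, this holds because $t^2/2+\cos t$ is convex. Every other term is a maximum of affine functions of $(u^+,w^+)$ whose coefficients are at least $-\beta$, and $V(t)+at^+$ is convex for $a\ge-\beta$.

Since $t^2/2+\cos t\ge1$, the origin minimizes $f$. Likewise $g\ge g_\circ+\Gamma\ge2H+\alpha n=g(0)$.

Clearly $g_j\le g$. If $g(x)>g_j(x)$, then $M_j<\ell_{j'}\le H$ at $x$ for some $j'>j$. Thus $\Gamma$, $\Lambda_1$ and $\Lambda_2$ are all below $H$, and in particular $\|u^+\|_1\le3n$. Also
$$\ell_j<\ell_{j'}\le\ell_j+\beta\Big(\min_{i\in A_j}u_i^+-16\Big).$$
Hence $x\in\Omega_j$. ∎

### A.3 Proof of Proposition 2

Let $P\propto e^{-f-g_\circ}$, so that $\pi\propto e^{-M_m}P$. Under $P$ all coordinates are independent. The densities of $u_i$, $w_i$ and $z_i$ are respectively proportional to
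$$e^{-V(t)-t^2/m},\qquad e^{-V(t)-r_2^2t^2/2},\qquad e^{-(r_3^2+\alpha+\delta)t^2/2-\delta\cos t}.$$
Both $u_i^+$ and $w_i^+$ are stochastically dominated by a standard exponential variable. Write $A=A_{\le m}$ and consider four independent events.

**(a) $u_i\in[32m,32m+1]$ for all $i\in A$.** The density of $u_i$ on this interval is at least $\frac12e^{-33m-33^2m}$. The event has probability at least $e^{-1200m^2k}$.

**(b) $\sum_{i\notin A}u_i^+\le3n/2$.** By Markov's inequality, this has probability at least $1/3$.

**(c) $\Lambda_2\le0$.** We have $\mathbb E(1-w_i^+)^+\le(\beta^{-1}+e^{-1})/(1-r_2^2)\le0.4$. By Markov's inequality, the event has probability at least $1/5$.

**(d) $\Gamma\le0$.** Let $t$ be a centered Gaussian with variance $(r_3^2+\alpha+\delta)^{-1}$, which is at least $2\log n$ by (1). Use (2), the bound $\mathbb E\cos^2t\ge\frac12$, and $|e^{-y}-1+y|\le y^2$ for $|y|\le1$. These give
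$$\mathbb E\big[\cos t\cdot e^{-\delta\cos t}\big]\le\frac1n-\frac\delta2+\delta^2\le-\frac\delta4 .$$
Since $\mathbb Ee^{-\delta\cos t}\le2$, we get $\mathbb E_P\cos z_i\le-\delta/8$. Therefore $\mathbb E_P\Gamma\le2H-\alpha\delta n/8\le-H$. By (3), the event has probability at least $1/2$.

Event (a) makes every link nonpositive. Together with (b) it gives $\Lambda_1\le0$, since $33m^2k\le n/2$. So $M_m=0$ when all four events occur, and
$$\mathbb E_Pe^{-M_m}\ge\tfrac1{30}e^{-1200m^2k}\ge e^{-H/10}.$$

If $u\notin B_m$, then either $\Lambda_1\ge H$ or $\ell_m\ge H/2-\frac12\sum_{i\in A}w_i^+$. In both cases $M_m\ge H/2-\frac12\sum_{i\in A}w_i^+$. As $\mathbb E_Pe^{w_i^+/2}\le2$,
$$\pi(u\notin B_m)\le e^{H/10}\,2^{mk}\,e^{-H/2}\le0.1 .\qquad∎$$

### A.4 Proof of Proposition 3

The set $A_j$ is a uniform $k$-subset of $I=[n]\setminus A_{\le j-1}$, and $|I|\ge n/2$.

**Lemma 1.** *Fix $\bar u\in\mathbb R^n$. With probability at least $1-2^{-k}$, no $u\in B_j$ has $|u_i-\bar u_i|\le2$ for all $i\in I$.*

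*Proof.* Let $T=\{i\in I:\bar u_i\ge14\}$. If such a $u$ exists, then $A_j\subseteq T$ and $12|T|\le\|u^+\|_1\le3n$. The latter gives $|T|\le|I|/2$. A fixed set of this size contains $A_j$ with probability at most $2^{-k}$. ∎

Since $2^{-k}\le(7/8)^k\le N^{-5}$, part 1 follows.

**Restricted Gaussians with $\lambda\le\lambda_0$.** Let $\bar u$ be the mean of $u$ under the product measure $\nu^{g_\circ}_{\lambda,v}$. It does not depend on the hidden sets.

Fix $A_j$ and $(w,z)$, and compare the conditional laws of $u$ under $\nu^{g_j}_{\lambda,v}$ and $\nu^{g_\circ}_{\lambda,v}$. Both are strongly logconcave with parameter $r_1^2/\lambda\ge\beta$. Their potentials differ by $M_j$, which is $\beta$-Lipschitz in $u$ because $H/\sqrt n\le\sqrt H\le\beta$. By Fact 1(3), their means are within distance $1$. By Fact 1(2),
$$\nu^{g_j}_{\lambda,v}\big(\|u-\bar u\|_\infty>2\big)\le2ne^{-\beta/2}.$$
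Lemma 1 now gives $\mathbb E\,\nu^{g_j}_{\lambda,v}(\Omega_j)\le2^{-k}+2ne^{-\beta/2}\le N^{-4}$.

**Restricted Gaussians with $\lambda>\lambda_0$.** Fix $A_j$, and fix $(u,w)$ with $\Lambda_1,\Lambda_2\le H$. Other values of $(u,w)$ contribute nothing to $\Omega_j$.

The conditional law of $z$ is proportional to $e^{-\max(\Gamma,a)}Q$ for some constant $a\in[0,H]$. Here $Q$ is a product Gaussian with variance $(\alpha+r_3^2/\lambda)^{-1}\ge2\log n$ in each coordinate. By (2), $|\mathbb E_Q\Gamma-2H|\le\alpha\le H/2$. By (3), the conditional probability that $\Gamma\le H$ is at most
$$\frac{Q(\Gamma\le H)}{e^{-3H}\,Q(\Gamma\le3H)}\le2e^{-H}\le N^{-4}.$$
This proves part 2.

**Proximal queries.** Let $x$ be the mode of $\nu^{g_j}_{\lambda,v}$. It minimizes a maximum of finitely many convex functions, so it also minimizes a convex combination of those active at $x$. That is, $x$ minimizes the convex function
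$$F=g_\circ+\frac{\|\cdot-v\|^2}{2\lambda}+\big(\text{a convex combination of the terms of }M_j\text{ active at }x\big).$$
Let $\theta\in[0,1]$ be the weight of $\ell_j$. Now let $\bar u$ be the $u$-component of the mode of $\nu^{g_\circ}_{\lambda,v}$.

For $i\in I$, consider $F$ as a function of $u_i$ alone. Its first two summands are together $\frac{1+1/\lambda}m$-strongly convex, with minimizer $\bar u_i$. The last is $(\theta\beta+H/n)$-Lipschitz, since only $\ell_j$ and $\Lambda_1$ involve $u_i$. Hence
$$|u_i-\bar u_i|\le m\,(\theta\beta+H/n)\min(1,\lambda)\qquad(i\in I).\tag{4}$$
If $\lambda\le\lambda_0$, this is at most $2$, and Lemma 1 finishes the proof.

Suppose $\lambda>\lambda_0$, so that $r_2^2/\lambda\le1/n$. Let $\varphi_i=1-r_2v_{n+i}/\lambda$. For $i\in I$, the one-sided derivatives of $F$ in $w_i$ at $t>0$, and its right derivative at $t=0$, have the form
$$\varphi_i+\frac{r_2^2\,t}\lambda-\frac\theta2\mathbf 1[i\in A_j]-b,\qquad 0\le b\le\frac{4H}n.\tag{5}$$
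Let $I'=\{i\in I:\varphi_i\le4H/n\}$. This set does not depend on $A_j$.

If $x\in\Omega_j$, then $\Lambda_2\le H$, so at least $n/4$ coordinates have $w_i>0$. At each of them the left derivative is nonpositive. By (5), each such coordinate outside $A_{\le j}$ belongs to $I'$. Thus $x\in\Omega_j$ is impossible unless $|I'|\ge n/8$. When $|I'|\ge n/8$, the set $A_j$ meets $I'$ except with probability $(7/8)^k$.

Take $i\in A_j\cap I'$. If $\theta>0$, then $\ell_j=M_j\ge0$ at $x$, which forces $w_i^+\le2H$. By convexity, the right derivative at $t=w_i^+$ is nonnegative. So (5) gives $\theta/2\le4H/n+2H/n$. By (1), the right side of (4) is then at most
$$\frac H{32}\cdot\frac{12H}n+\frac{mH}n\le\frac{2H^2}n\le2 .$$
Lemma 1 gives $\Pr[x\in\Omega_j]\le(7/8)^k+2^{-k}\le N^{-4}$. ∎

## B Deferred proofs from Section 4

### B.1 Stability

Every $\tilde g\in\mathcal L$ has a subgradient of norm at most $G$ at the origin. By Fact 1(1), the root mean square of $\|x\|$ is therefore at most $G+\sqrt d$ under $\pi^{\tilde g}$, and at most $\|v\|+G+\sqrt d$ under $\nu^{\tilde g}_{h,v}$.

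**Lemma 2.** *Let $g',g''\in\mathcal L$ and let $\phi$ be $1$-strongly convex. Let $\nu'=e^{-\phi-g'}/Z'$ and $\nu''=e^{-\phi-g''}/Z''$ be probability densities, and let $\eta=\nu'(g'\ne g'')$. Then*
$$\mathrm{KL}(\nu'\|\nu'')\le2G^2\eta,\qquad W_2^2(\nu',\nu'')\le4G^2\eta,$$
$$\Big|\log\frac{Z''}{Z'}\Big|\le2G^2\eta+2G\sqrt{\eta\,\mathbb E_{\nu'}\|x\|^2}.$$

*Proof.* The gradient of $g'-g''$ has norm at most $2G$, and it vanishes almost everywhere on $\{g'=g''\}$. Fact 1(3) gives the first two bounds. For the third, use
$$\log(Z''/Z')=\mathrm{KL}(\nu'\|\nu'')+\mathbb E_{\nu'}[g'-g''],$$
together with $|g'-g''|\le2G\|x\|$ and Cauchy–Schwarz. ∎

### B.2 Sampling as convex minimization

Let $\xi\sim\gamma=\mathcal N(0,\mathbf I)$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma;\mathbb R^d)$. Let $\mathcal K$ be the set of gradients $Y$ of convex functions with $\|Y\|_\gamma\le R$. Let $\mathcal E(Y)$ be the negative differential entropy of $Y(\xi)$.

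We use the following standard facts from optimal transport [AGS08, Chapters 6 and 9]. The set $\mathcal K$ is closed and convex. The functional $\mathcal E$ is convex and lower semicontinuous on $\mathcal K$. Every law with second moment at most $R^2$ is the law of some $Y\in\mathcal K$.

A *plan* is a pair $P=(Y,\rho)$, where $Y\in\mathcal K$ and $(\rho_\xi)$ is a family of $h^{-1}$-strongly logconcave distributions. Define
$$\Phi^{\tilde g}(P)=\mathcal E(Y)+\mathbb E_\xi\Big[\int(f+\tilde g)\,d\rho_\xi+\mathrm{KL}\big(\rho_\xi\,\|\,\mathcal N(Y(\xi),h\mathbf I)\big)\Big].\tag{6}$$
We compare plans using the pseudometric $D$ given by
$$D(P,P')^2=\|Y-Y'\|_\gamma^2+\tfrac1h\,\mathbb E_\xi W_2^2(\rho_\xi^\circ,\rho_\xi'^{\,\circ}).$$

**Lemma 3.** *For $\tilde g\in\mathcal L$ there is a plan $P^{\tilde g}$ with $\Phi^{\tilde g}(P^{\tilde g})=-\log Z^{\tilde g}$. Every plan $P$ satisfies $\Phi^{\tilde g}(P)\ge-\log Z^{\tilde g}+\frac14D(P,P^{\tilde g})^2$.*

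*Proof.* Let $e^{-U}=e^{-f-\tilde g}*\mathcal N(0,h\mathbf I)$ and $\sigma_y=\nu^{f+\tilde g}_{h,y}$. The function $U$ has the Lipschitz gradient $(y-\bar\sigma_y)/h$.

The bracket in (6) equals $U(Y)+\mathrm{KL}(\rho\|\sigma_Y)$. So the minimum of $\Phi^{\tilde g}$ is $-\log Z^{\tilde g}$. It is attained when $Y^*$ has law $\pi^{\tilde g}*\mathcal N(0,h\mathbf I)$ and $\rho^*=\sigma_{Y^*}$. Optimality of $Y^*$ gives, for $Y\in\mathcal K$,
$$\mathcal E(Y)+\mathbb E\langle\nabla U(Y^*),Y-Y^*\rangle\ge\mathcal E(Y^*).\tag{7}$$

The bracket also equals
$$U(Y^*)+\mathrm{KL}(\rho\|\rho^*)+\tfrac1{2h}\big(\|\bar\rho-Y\|^2-\|\bar\rho-Y^*\|^2\big).$$
Put $a=\bar\rho-\bar\rho^*$ and $b=Y-Y^*$. Fact 1(3), with $\mu=1+1/h$, bounds this from below by
$$U(Y^*)+\langle\nabla U(Y^*),b\rangle+\tfrac1{2h}W_2^2(\rho^\circ,\rho^{*\circ})+\tfrac1{2h}\|a-b\|^2+\tfrac12\|a\|^2 .$$
The last two terms sum to at least $\|b\|^2/4$. Take expectations and apply (7). ∎

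To use an oracle for $g$ alone, we freeze the centered distributions inside $f$. Fix a plan $P_0=(Y_0,\rho_0)$, and let
$$f_\xi(x)=\int f(x+y)\,\rho^\circ_{0,\xi}(dy).$$
This function is $1$-strongly convex and $\kappa$-smooth. Define $\hat\Phi^{\tilde g}$ by replacing $\int f\,d\rho_\xi$ in (6) with $f_\xi(\bar\rho_\xi)$. Then
$$|\hat\Phi^{\tilde g}(P)-\Phi^{\tilde g}(P)|\le\omega D(P,P_0).\tag{8}$$

To see this, optimally couple $y_0\sim\rho_{0,\xi}^\circ$ and $y_1\sim\rho_\xi^\circ$, and let $y_t=(1-t)y_0+ty_1$. Both are centered, with second moment at most $hd$. Hence
$$\big|\mathbb E[f(x+y_1)-f(x+y_0)]\big|=\Big|\int_0^1\mathbb E\langle\nabla f(x+y_t)-\nabla f(x),\,y_1-y_0\rangle\,dt\Big|\le\kappa\sqrt{hd}\;W_2(\rho^\circ_\xi,\rho^\circ_{0,\xi}).$$
Setting $x=\bar\rho_\xi$ and averaging over $\xi$ gives (8).

Write $\Psi^{\tilde g}(Y)=\min_\rho\hat\Phi^{\tilde g}(Y,\rho)=\mathcal E(Y)+\mathcal S^{\tilde g}(Y)$, where $\mathcal S^{\tilde g}$ is the expectation of the minimized bracket.

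**Lemma 4.** *The functional $\mathcal S^{\tilde g}$ is convex and $h^{-1}$-smooth. Moreover, there is $\eta_*=1/\mathrm{poly}(d,G)$ such that the following holds if $\eta_0\le\eta_*$. Given $Y\in\mathcal K$, in $O(\log(dG))$ rounds and probes we can compute $b\in L^2(\gamma;\mathbb R^d)$ such that every $\eta_*$-consistent $\tilde g$ satisfies*
$$\|\nabla\mathcal S^{\tilde g}(Y)-b\|_\gamma\le\frac1{4R},\qquad|\mathcal S^{\tilde g}(Y)-\mathcal S^g(Y)|\le1 .$$

*Proof.* Fix $\xi$ and $y=Y(\xi)$. Let $\mathsf m^{\tilde g}(p)$ be the mean of $\nu^{\tilde g}_{h,y-hp}$. By Fact 1(1), it is $h$-Lipschitz in $p$. So $\mathsf T^{\tilde g}=\nabla f_\xi\circ\mathsf m^{\tilde g}$ is a $\frac12$-contraction. Call its fixed point $p^{\tilde g}$, and define
$$\mathsf J^{\tilde g}(p)=-\log\mathbb E_{x\sim\mathcal N(y,h\mathbf I)}\,e^{-\tilde g(x)-\langle p,x\rangle}-f_\xi^*(p).$$
This function is $2$-smooth in $p$.

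By Fenchel's inequality and the Gibbs variational principle, $\mathsf J^{\tilde g}(p)$ is at most the bracket of $\hat\Phi^{\tilde g}$ for every $p$ and $\rho$. Equality holds at $p=p^{\tilde g}$ and $\rho=\nu^{\tilde g}_{h,y-hp}$. The minimized bracket is thus $\max_p\mathsf J^{\tilde g}(p)$, which is convex in $y$ by Prékopa's theorem. It is also a minimum of quadratics in $y$ with Hessian $\mathbf I/h$. It is therefore $h^{-1}$-smooth, with gradient $(y-\mathsf m^{\tilde g}(p^{\tilde g}))/h$.

We approximate $p^{\tilde g}$ as a function of $\xi$, starting from $p_0=0$. At step $t$, probe the law of $x\sim\nu^g_{h,Y(\xi)-hp_t(\xi)}$ with $\xi\sim\gamma$. This takes one round of Q1 and one of Q2. Then choose a survivor $\hat g_t$ and set $p_{t+1}=\mathsf T^{\hat g_t}(p_t)$.

We have $\|\mathsf T^{\tilde g}(p)\|\le\kappa(\|y\|+h\|p\|+R)$. Hence $\|p_t\|_\gamma$ and $\|p^{\tilde g}\|_\gamma$ are at most $4\kappa R$, and each probed law has second moment at most $16R^2$. For $\eta_*$-consistent $\tilde g$, averaging Lemma 2 over $\xi$ gives
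$$\|\mathsf m^{\tilde g}(p_t)-\mathsf m^g(p_t)\|_\gamma\le2G\sqrt{\eta_*},\qquad \mathbb E\,|\mathsf J^{\tilde g}(p_t)-\mathsf J^g(p_t)|\le10R^2\sqrt{\eta_*}.$$
These bounds also hold for $\hat g_t$. By contraction,
$$\|p_t-p^{\tilde g}\|_\gamma\le\Delta_t:=4\kappa R\,2^{-t}+8\kappa G\sqrt{\eta_*}.$$

Return $b=(Y-\mathsf m^{\hat g_t}(p_t))/h$. Its error is at most $\Delta_t+4G\sqrt{\eta_*}/h$. Smoothness of $\mathsf J^{\tilde g}$ gives $0\le\mathcal S^{\tilde g}(Y)-\mathbb E\,\mathsf J^{\tilde g}(p_t)\le\Delta_t^2$, so
$$|\mathcal S^{\tilde g}(Y)-\mathcal S^g(Y)|\le\Delta_t^2+10R^2\sqrt{\eta_*}.$$
Both claims follow with $t=O(\log(dG))$ and a small inverse polynomial $\eta_*$. ∎

### B.3 Proof of Proposition 4

We maintain that the values $\log Z^{\tilde g}$ of all $\eta$-consistent functions lie in an interval of length $E$. By Lemma 2, this holds initially with $\eta=\eta_*$ and $E=8R^2$. We describe an epoch which, provided $\eta_0\le\eta/2$, replaces $(\eta,E)$ by
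$$(\eta/2,\ E/2+65\omega^2+3).$$

Choose a survivor $\hat g$, and freeze $P_0=P^{\hat g}$. Set $X_0=Y_0$, $\theta_t=2/(t+2)$ and $T=\lceil16/\sqrt h\rceil$. For $0\le t<T$, obtain $b_t$ from Lemma 4 at the point $(1-\theta_t)Y_t+\theta_tX_t$, and let
$$X_{t+1}=\operatorname*{argmin}_{X\in\mathcal K}\Big\{\mathbb E\langle b_t,X\rangle+\mathcal E(X)+\frac{\theta_t}{2h}\|X-X_t\|_\gamma^2\Big\},$$
$$Y_{t+1}=(1-\theta_t)Y_t+\theta_tX_{t+1}.$$
Finally, apply Lemma 4 at $Y_T$. The epoch takes $O(\omega\log(dG))$ rounds.

Let $\tilde g$ be $\eta/2$-consistent after the epoch, and write $\Psi=\Psi^{\tilde g}$. Smoothness and convexity of $\mathcal S^{\tilde g}$, convexity of $\mathcal E$, and optimality of $X_{t+1}$ give, for every $Y\in\mathcal K$,
$$\Psi(Y_{t+1})\le(1-\theta_t)\Psi(Y_t)+\theta_t\Psi(Y)+\frac{\theta_t^2}{2h}\big(\|Y-X_t\|_\gamma^2-\|Y-X_{t+1}\|_\gamma^2\big)+\frac{\theta_t}2 .$$
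The last term accounts for the gradient error, since $\|Y-X_{t+1}\|_\gamma\le2R$. Subtract $\Psi(Y)$, divide by $\theta_t^2$, and sum. Applying this with $Y$ the minimizer of $\Psi$ on a ball around $Y_0$, and discarding the terms after the first iterate below that minimum if there is one, is the usual analysis. We give a direct version.

Multiply the inequality for $\Psi(Y_{t+1})-\Psi(Y)$ by $(t+1)(t+2)$. The terms in $\Psi$ then telescope exactly. The distance differences carry the weights $\frac{2(t+1)}{h(t+2)}$, which increase with $t$, so we distinguish two cases.

Write $e_t=\Psi(Y_t)-\Psi(Y)$ and $d_t=\|Y-X_t\|^2_\gamma$. If $e_t\ge0$ for all $1\le t<T$, then $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$ lets us telescope after dividing by $\theta_t^2$. To cover the remaining case as well, we run the iteration with the exact sequence
$$\theta_0=1,\qquad \frac{1-\theta_t}{\theta_t^2}=\frac1{\theta_{t-1}^2},$$
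in place of its upper bound $2/(t+2)$. For this sequence the sum telescopes whatever the signs of the $e_t$, and $\sum_{t<T}1/\theta_t=1/\theta_{T-1}^2$. We obtain $e_T\le\theta_{T-1}^2d_0/(2h)+\frac12$, and so
$$\Psi(Y_T)\le\Psi(Y)+\frac{2\|Y-Y_0\|_\gamma^2}{hT^2}+1.\tag{9}$$

Next we bound the initial distance. The average $g'=(\hat g+\tilde g)/2$ is $\eta$-consistent, and $\Phi^{g'}=(\Phi^{\hat g}+\Phi^{\tilde g})/2$. Evaluating at $P^{g'}$ and using Lemma 3 gives
$$D(P^{g'},P_0)^2+D(P^{g'},P^{\tilde g})^2\le8E .$$
Therefore $D(P_0,P^{\tilde g})\le4\sqrt E$.

Take $Y$ in (9) to be the map of $P^{\tilde g}$. With (8), this gives
$$\Psi(Y_T)+\log Z^{\tilde g}\le4\omega\sqrt E+E/8+1 .$$
In the other direction, (8) and Lemma 3 give
$$\Psi(Y_T)+\log Z^{\tilde g}\ge\min_{r\ge0}\Big\{\frac{r^2}4-\omega(r+4\sqrt E)\Big\}=-\omega^2-4\omega\sqrt E .$$
Also $|\Psi^{\tilde g}(Y_T)-\Psi^g(Y_T)|\le1$. So all these values $\log Z^{\tilde g}$ lie in an interval of length
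$$8\omega\sqrt E+E/8+\omega^2+3\le E/2+65\omega^2+3 .$$
After $O(\log R)$ epochs, $E=O(\omega^2)$. The final value of $\eta$ is inverse polynomial, and we take it as $\eta_1$. ∎

### B.4 Proof of Proposition 5

**An interpolating family.** Fix a survivor $\hat g$. For $\tilde g\in\mathcal L$ and $s\in\mathbb R$, let
$$\tilde g^{[s]}=\max(\hat g,\tilde g-s),\qquad \psi^{\tilde g}(s)=\log\int e^{-f-\tilde g^{[s]}} .$$
Up to an additive constant depending only on $s$, the function $\tilde g^{[s]}$ lies in $\mathcal L$. By Prékopa's theorem, $\psi^{\tilde g}$ is concave. Write $\psi=\psi^g$ and $\pi_s\propto e^{-f-g^{[s]}}$.

Let $S=\lceil CR^2/\epsilon\rceil$ for a large universal constant $C$, and set
$$\tau=\Big(\frac\epsilon{20SR^2}\Big)^2,\qquad L=\Big\lceil\frac{2e^3}\tau\Big\rceil,\qquad\eta_2=L^{-2}.$$
Let $\mathcal B$ be the ball of radius $S/(2G)$ about the origin. On $\mathcal B$, any two members of $\mathcal L$ differ by at most $S$. By Fact 1(2), the complement of $\mathcal B$ has mass at most $\tau$ under $\pi$ and under every $\pi_s$.

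**A short schedule.** The increments $a(s)=\psi(s+1)-\psi(s)$ are nonincreasing and lie in $[0,1]$. The functions $g$, $\hat g$ and $\max(\hat g,g)$ are $\eta_0$-consistent, so
$$\psi(s)\le\min(\log Z^{\hat g},\ \log Z^g+s)\le\psi(0)+E+\min(0,s).$$
By concavity, $a(s)\le E/s$ and $a(-s)\ge1-E/s$ for integers $s\ge1$.

Set $s_0=S$. Let $s_{i+1}$ be the smallest integer $s\in[-S,s_i]$ with
$$(s_i-s)\big(a(s)-a(s_i)\big)\le1 .\tag{10}$$
The sequence strictly decreases until it stops at some $s_K=-S$. By minimality, each double step satisfies $(s_i-s_{i+2})(a(s_{i+2})-a(s_i))>1$.

On each interval $\pm[2^j,2^{j+1}]$, the function $a$ varies by at most $E2^{-j}$. By Cauchy–Schwarz, such an interval contains at most $\sqrt E$ disjoint double steps. Hence $K=O(\sqrt E\log S)$.

**The procedure.** The algorithm does not know the schedule, so in each round it treats every integer $s\in[-S,S]$. It chooses survivors $g_1,\dots,g_L$ one at a time, allowing repeats. Each is chosen greedily to maximize the integral of
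$$p=\max_j\exp\big(-f-g_j^{[s]}\big),$$
where the maximum is over the survivors chosen so far. The algorithm then probes $\rho\propto p$.

Call $s$ *settled* if every $L\eta_0$-consistent $\tilde g$ has $\pi_t(\tilde g^{[t]}\ne g^{[t]})\le\tau$ for $t\in\{s,s+1\}$. A settled value stays settled. Initially $S$ is settled, because for $t\ge S$ both functions equal $\hat g$ on $\mathcal B$. We show that if $s_i$ is settled, then one more round settles $s=s_{i+1}$.

**Bounding the mass of $p$.** Let $\tilde g$ be the largest convex function below $g_1,\dots,g_L$. We check that it is $L\eta_0$-consistent before the round.

- The survivors share their value and subdifferential at the origin. So $\tilde g$ is finite, and $\tilde g(0)=g(0)$.
- For each $y$, the function $x\mapsto\tilde g(x+y)-q(x+y)+q(x)-G\|y\|$ is convex and lies below every $g_j$. It therefore lies below $\tilde g$. This shows that $\tilde g-q$ is $G$-Lipschitz.
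- At almost every point where all the $g_j$ equal $g$, they have a common tangent plane. So $\tilde g=g$ at such points.

Since $s_i$ is settled, Lemma 2 gives $|\psi^{\tilde g}-\psi|\le4R^2\sqrt\tau\le1/(5S)$ at $s_i$ and at $s_i+1$. Concavity of both functions and (10) then give
$$\psi^{\tilde g}(s)\le\psi(s_i)-(s_i-s)\,a(s_i)+\frac{1+4S}{5S}\le\psi(s)+2 .$$
Thus $\int p\le e^{\psi^{\tilde g}(s)}\le e^{\psi(s)+2}$.

**The probe covers $\pi_s$.** The true function $g$ is a survivor. So each of the $L$ greedy choices increased the integral by at least $\int(e^{-f-g^{[s]}}-p)^+$. This quantity is therefore at most $e^{\psi(s)+2}/L$. Consequently, for every measurable set $A$,
$$\pi_s(A)\le e^2\big(\rho(A)+1/L\big).$$
Also $\pi_{s+1}\le e\,\pi_s$. Since $e^3(L\eta_0+1/L)\le\tau$, the value $s$ is settled once $\rho$ has been probed.

**Conclusion.** After $K$ rounds, $-S$ is settled. Let $\tilde g$ be a survivor. On $\mathcal B$ we have $g^{[-S]}=g+S$ and $\tilde g^{[-S]}=\tilde g+S$. Since $g^{[-S]}\ge g+S$ everywhere, the density of $\pi_{-S}$ is at least that of $\pi$ on $\mathcal B$. Hence $\pi(\tilde g\ne g)\le2\tau$. Lemma 2 and Pinsker's inequality give
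$$\|\pi^{\tilde g}-\pi\|_{\mathrm{TV}}\le G\sqrt{2\tau}\le\epsilon/2 .\qquad∎$$
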